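# Faster Persuasion Through Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Harris, Immorlica, Lucier and Slivkins, a sender consults a simulator of a privately informed receiver $K$ times before trying to persuade her to take a binary action. With $W$ states and $T$ types, their main theorem gives additive error $O(\epsilon)$, in time $O(W+T+\epsilon^{-7})$ for the querying policy and $O(\epsilon^{-5})$ for the messaging policy. For affiliated priors, we obtain a multiplicative $(1-\epsilon)$-approximation in time $O(W+T)+\tilde O(\epsilon^{-3.5})$ for querying and $\tilde O(\epsilon^{-2})$ for messaging. The algorithm reads $O(W+T)+\tilde O(\epsilon^{-2})$ input entries, and we prove that $\Omega(\epsilon^{-2})$ are necessary. Affiliation is the property on which the earlier analysis relies, but it does not follow from the increasing-differences condition assumed there. Under that condition alone, we show that no fully polynomial approximation scheme exists unless P = NP.

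## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), a sender commits to a rule for disclosing information about the state of the world, and a receiver acts on what she hears. The best rule depends on the receiver's beliefs and tastes, which the sender often knows only statistically.

Harris, Immorlica, Lucier and Slivkins (2025), henceforth HILS, let the sender reduce this uncertainty by trying out messages on an oracle that answers as the receiver would. The oracle may stand for a focus group or a predictive model. Queries are scarce, and the worth of an answer depends on the persuasion problem that remains afterwards. The sender must therefore design a *querying policy* and a *messaging policy* together.

HILS consider binary actions, $W$ ordered states and $T$ ordered types. Their main theorem (Theorem 3.7) states that utility $\mathrm{OPT}-O(\epsilon)$ is attainable in the times shown below. They also give an exact algorithm that takes time $O(T^{4.5}W^{2.5})$.

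**Our model and results.** We study the same game, and improve both the guarantee and the running times (Theorem 3.8).

| | HILS | This paper |
|---|---|---|
| Sender's utility | $\mathrm{OPT}-O(\epsilon)$ | $(1-\epsilon)\,\mathrm{OPT}$ |
| Time for querying policy | $O(W+T+\epsilon^{-7})$ | $O(W+T)+\tilde O(\epsilon^{-3.5})$ |
| Time for messaging policy | $O(\epsilon^{-5})$ | $\tilde O(\epsilon^{-2})$ |
| Lower bound | none | $\Omega(\epsilon^{-2})$ |

The lower bound (Theorem 4.1) counts input entries read, and holds even without queries. Thus the exponent $2$ is optimal both for computing a messaging policy from the input and for the amount of input inspected. We do not know whether $3.5$ is optimal.

The comparison comes with two qualifications. First, our algorithm is randomized and needs a prior with full support, and $\tilde O$ hides factors polynomial in $\log(1/\epsilon)$ and in the bit length of an input number. Second, we assume that the *logarithm* of the prior has increasing differences (affiliation), whereas HILS assume this of the conditional probabilities themselves. Their argument uses the former property, and some change of hypothesis is unavoidable: read literally, their theorem would imply P = NP (Theorem 4.2).

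The analysis rests on three structural facts.

1. The dual price of a state, divided by its probability under the *lowest type*, increases with the state.
2. At an optimum, the sender's payoff from a type, divided by its probability in the *lowest state*, increases with the type. This holds even across different query histories.
3. In the same units, the value of an interval of types is convex in its upper endpoint.

The first two facts shrink the input to a reweighted $\tilde O(1/\epsilon)\times\tilde O(1/\epsilon)$ subtable at a multiplicative loss. The third lets us estimate all $\tilde O(\epsilon^{-2})$ interval values from $\tilde O(\epsilon^{-1.5})$ linear programs.

### 1.1 Additional Related Work

**Bayesian Persuasion.** We keep the architecture of HILS: round the instance, evaluate intervals of types by linear programming, choose a partition by dynamic programming, and locate the receiver by binary search. Privately informed receivers were studied by Kolotilin et al. (2017) and, under a likelihood-ratio order, by Guo and Shmaya (2019). Pricing states through duality is due to Kolotilin (2018) and Dworczak and Martini (2019). Our hardness proof adapts the independent-set gadget that Dughmi and Xu (2017) used for public persuasion.

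**Learning to Persuade.** Castiglioni et al. (2020), Li and Lin (2024), and Vurankaya and Topcu (2026) study senders who learn about receivers through repeated play. They do not optimize a fixed budget of queries against a known prior.

**Optimization Tools.** We solve linear programs with the algorithm of Jiang, Kapralov, Li and Sidford (2025). Given a valid rounding, that solver alone would bring the HILS scheme down to $\tilde O(\epsilon^{-4})$. Our further saving uses a multiplicative variant of sandwich approximation for convex functions (Burkard et al., 1991; Rote, 1992). Geometric grids are standard in approximation schemes. What is specific to this problem is the choice of measures on which we build them.

## 2 Setting and Background

Only the order of states and types matters, so we label them $\omega\in[W]$ and $s\in[T]$. The pair $(\omega,s)$ is drawn from a commonly known prior $F$. The receiver sees $s$ and chooses $a\in\{0,1\}$, breaking ties towards $1$. She gets $a\cdot u(\omega,s)$, and the sender gets $a$.

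**Assumption 2.1.** The utility $u(\omega,s)$ is nondecreasing in each argument.

**Assumption 2.2.** The prior is positive and *affiliated*: for all $\omega<\omega'$ and $s<s'$,
$$F(\omega',s')F(\omega,s)\ge F(\omega',s)F(\omega,s').$$

Equivalently, $F(\omega,s')/F(\omega,s)$ is nondecreasing in $\omega$ when $s\le s'$. Another equivalent form is that $F(\omega',s)/F(\omega,s)$ is nondecreasing in $s$ when $\omega\le\omega'$.

We identify a *message* with the vector $x\in[0,1]^W$ of its probabilities in each state. A *messaging policy* $\sigma$ is a finite list of messages summing to the all-ones vector. Type $s$ *accepts* $x$, that is, plays $a=1$, exactly when
$$A_s(x):=\sum_\omega x(\omega)F(\omega,s)u(\omega,s)\ge0 .$$
The contribution of type $s$ to the sender's expected utility is
$$w_\sigma(s):=\sum_{x\in\sigma:\,A_s(x)\ge0}\ \sum_\omega x(\omega)F(\omega,s).$$

**Querying the Oracle.** A query names a messaging policy and one of its messages $x\neq0$. The oracle reports whether the realized type accepts $x$. The sender makes at most $K$ adaptive queries and then commits to a messaging policy. Finally the state is observed, a message is sent, and the receiver acts. We write $\mathrm{OPT}$ for the sender's largest expected utility. As in HILS, approximation refers to this ex-ante utility, and the receiver always best-responds exactly.

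**Notation.** The input consists of the tables $F$ and $u$. Lookups and arithmetic operations have unit cost. We are given $U\ge2$ such that every $F(\omega,s)$ and every nonzero $|u(\omega,s)|$ lies in $[1/U,1]$. In particular $WT\le U$. The notation $\tilde O$ hides factors polynomial in $\log(U/\epsilon)$.

Rounding will produce tables $F$ of total mass at most $1$. All definitions apply to such tables, and we call them instances as well. For any instance, let
$$\nu(\omega):=F(\omega,1),\qquad \rho(s):=F(1,s).$$
A set used as an argument denotes summation over that set.

**Discussion.** In place of Assumption 2.2, HILS assume that
$$\Pr[\omega\mid s']-\Pr[\omega\mid s]\ \text{ is nondecreasing in }\omega\text{ whenever }s<s'.\tag{ID}$$
Both conditions hold for positive product priors, and they agree for positive priors on two states. In general neither implies the other.

What HILS use, in their Lemma 2.6 and explicitly in their Section 3.3, is that a higher type has a stochastically higher posterior *after every message*. For positive priors this is equivalent to affiliation (cf. Milgrom, 1981). Necessity follows by considering messages supported on two states.

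Condition (ID) does not give this property. Take beliefs $(0.8,0.05,0.15)$ for the low type and $(0.4,0.25,0.35)$ for the high type, with common utility $(-1,-1,\frac12)$. Then (ID) holds, yet only the low type accepts the message $(0,1,1)$.

### 2.1 Preliminaries

Call two types *twins* if their columns of $u$ are equal and their columns of $F$ are proportional.

**Lemma 2.3.** *Let $s<t$, and suppose $s$ accepts $x$. Then $t$ accepts $x$. If in addition $u(1,t)<0<u(W,t)$, all entries of $x$ are positive, and $A_t(x)=0$, then $s$ and $t$ are twins.*

*Proof.* The ratio $\ell(\omega)=F(\omega,s)/F(\omega,t)$ is positive and nonincreasing. Let $\omega^*$ be the least state with $u(\omega^*,t)\ge0$, or $W$ if there is none. Then
$$\begin{aligned}A_s(x)-\ell(\omega^*)A_t(x)={}&\sum_\omega x(\omega)F(\omega,s)\big(u(\omega,s)-u(\omega,t)\big)\\&+\sum_\omega x(\omega)F(\omega,t)u(\omega,t)\big(\ell(\omega)-\ell(\omega^*)\big).\end{aligned}$$
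Every summand on the right is nonpositive, which proves the first claim. Under the additional hypotheses every summand vanishes. Hence $u(\cdot,s)=u(\cdot,t)$ and $\ell(1)=\ell(\omega^*)=\ell(W)$, so $\ell$ is constant. ∎

The *threshold* of a message is the least type that accepts it, if there is one.

**Lemma 2.4.** *For every messaging policy $\sigma$, the function $g_\sigma(s):=w_\sigma(s)/\rho(s)$ is nondecreasing.*

*Proof.* As $s$ grows, the set of accepted messages grows by Lemma 2.3. Each ratio $F(\omega,s)/F(1,s)$ is nondecreasing by affiliation. ∎

**Definition 2.5 (Plan).** A *plan* is a partition of the types into at most $2^K$ intervals, called *cells*, together with a messaging policy for each cell. Its value is $\sum_s w_{\sigma_s}(s)$, where $\sigma_s$ is the policy of the cell containing $s$. The largest value of a plan is $\mathrm{PL}(F)$.

Randomizing over querying policies cannot help the sender. A deterministic querying policy has at most $2^K$ final histories, and by Lemma 2.3 each comes from an interval of types. Hence $\mathrm{OPT}\le\mathrm{PL}(F)$.

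## 3 Equilibrium Computation

We first treat messaging to a single interval of types. We then round the states and the types, show that any plan can be carried out with $K$ queries, and compute a nearly optimal plan. Throughout the analysis, $0<\epsilon\le1/4$.

### 3.1 Optimal Messaging Policy for an Interval of Types

Let $V[i,j]:=\max_\sigma\sum_{s=i}^j w_\sigma(s)$. As in HILS, this is the value of the linear program
$$\max_{x_i,\dots,x_j\ge0}\ \sum_{t=i}^j\sum_\omega x_t(\omega)\sum_{s=t}^jF(\omega,s)\quad\text{s.t.}\quad A_t(x_t)\ge0\ \ \forall t,\qquad\sum_{t=i}^j x_t(\omega)\le1\ \ \forall\omega.\tag{1}$$
Indeed, given a policy, let $x_t$ be the sum of the messages whose least accepting type in $[i,j]$ is $t$. This is feasible and has the same value. Conversely, a feasible solution becomes a policy once the leftover probability is placed on one more message. By Lemma 2.3, that policy earns at least the objective value.

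**Proposition 3.1.** *Fix an instance and an interval $[i,j]$.*

*(a) We have $V[i,j]=\min_{\lambda\ge0}\sum_\omega\nu(\omega)h_\lambda(\omega)$, where*
$$h_\lambda(\omega):=\max_{i\le t\le j}\ \frac{F(\omega,t)}{F(\omega,1)}\left[\sum_{s=t}^j\frac{F(\omega,s)}{F(\omega,t)}+\lambda_tu(\omega,t)\right]^+$$
*is nonnegative and nondecreasing in $\omega$.*

*(b) Suppose $W,T\le n$ and $0<\xi<1$. With probability at least $1-\xi$, one can find an exactly feasible solution of (1) with objective at least $V[i,j]-\xi$ in time $n^2\operatorname{polylog}(nU/\xi)$.*

*Proof.* For (a), move the constraints $A_t(x_t)\ge0$ into the objective with multipliers $\lambda_t\ge0$. The remaining maximization separates over states. State $\omega$ contributes the positive part of its largest coefficient, which is $\nu(\omega)h_\lambda(\omega)$. Strong duality gives the formula. For each $t$, both factors in the definition of $h_\lambda$ are nonnegative and nondecreasing in $\omega$, by Assumptions 2.1 and 2.2 and because $1\le t\le s$.

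For (b), each variable of (1) occurs in only two constraints, so the solver of Jiang et al. (2025) applies. Appendix A states their theorem and shows how to restore exact feasibility. ∎

### 3.2 $(1-\epsilon)$-Optimal Querying Policy

A *grid* in $[N]$ is a subset containing $1$. We write $\lfloor k\rfloor$ for the largest grid point not exceeding $k$. The *block* of a grid point $r$ is $\{k:\lfloor k\rfloor=r\}$.

**Lemma 3.2.** *Let $\mu(1),\dots,\mu(N)\ge1/U$ have sum at most $1$. In time $O(N)$ one can find a grid of size at most $2+\epsilon^{-1}\ln U$ such that*
$$\sum_k\mu(k)h(\lfloor k\rfloor)\ge(1-\epsilon)\sum_k\mu(k)h(k)$$
*for every nonnegative nondecreasing $h$. The inequality persists if grid points are added.*

*Proof.* Let $\bar\mu(k)=\sum_{k'\ge k}\mu(k')$. Insert $N$ and scan downwards, inserting $k$ whenever $(1-\epsilon)\bar\mu(k)>\bar\mu(r)$, where $r$ is the last point inserted. Finally insert $1$. Each insertion during the scan multiplies $\bar\mu(r)$ by more than $e^\epsilon$, which gives the size bound.

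By linearity it suffices to consider the indicator $h$ of $\{k,\dots,N\}$. The left side is then $\bar\mu(r)$, where $r$ is the least grid point with $r\ge k$. By construction, $\bar\mu(r)\ge(1-\epsilon)\bar\mu(k)$. Adding grid points can only increase the left side. ∎

**Rounding the States.** Apply Lemma 3.2 to $\nu$. Then scan upwards, adding $\omega$ to the grid whenever $F(\omega,T)/F(\omega,1)$ exceeds $1+\epsilon$ times its value at the preceding grid point. This ratio is nondecreasing and lies in $[1/U,U]$, so the final grid $R$ has $O(\epsilon^{-1}\log U)$ points.

Let $B_r$ be the block of $r\in R$. Define an instance with states $R$, all $T$ types, unchanged utilities, and prior
$$\hat F(r,s):=F(r,s)\,\nu(B_r)/\nu(r).$$
We compute its entries only when they are needed.

For $\omega\in B_r$, the ratio $F(\omega,s)/F(r,s)$ is nondecreasing in $s$. It equals $\nu(\omega)/\nu(r)$ at $s=1$ and is at most $(1+\epsilon)\nu(\omega)/\nu(r)$ at $s=T$. Summing over the block gives
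$$\hat F(r,s)\le F(B_r,s)\le(1+\epsilon)\hat F(r,s).\tag{2}$$
So $\hat F$ has mass at most $1$ and entries at least $1/U$. It is affiliated because it consists of rescaled rows of $F$. Hats denote quantities in this instance.

**Lemma 3.3.**

*(a) $\mathrm{PL}(\hat F)\ge(1-\epsilon)\mathrm{PL}(F)$.*

*(b) A query for $\hat F$ can be turned, in time $O(|R|)$, into a query for $F$ that every type answers in the same way.*

*(c) A policy $\hat\sigma$ for $\hat F$ can be turned, in time $\tilde O(|R|)$ per message, into a policy $\sigma$ for $F$ that is constant on blocks and satisfies $w_\sigma(s)\ge\hat w_{\hat\sigma}(s)/(1+\epsilon)$ for all $s$.*

*Proof.* (a) Rescaling row $r$ does not change $h_\lambda(r)$, and $\hat\nu(r)=\nu(B_r)$. By Proposition 3.1(a) and Lemma 3.2, every interval satisfies
$$\hat V[i,j]=\min_{\lambda\ge0}\sum_\omega\nu(\omega)h_\lambda(\lfloor\omega\rfloor)\ge(1-\epsilon)V[i,j].$$
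Sum this over the cells of an optimal plan.

(b) Given $\hat x$, set $x(r)=\hat x(r)\nu(B_r)/(U\nu(r))\le1$ for $r\in R$, and $x=0$ elsewhere. Then $A_s(x)=\hat A_s(\hat x)/U$ for all $s$.

(c) Ignore the messages of $\hat\sigma$ that no type accepts. For each other message $\hat x$, find its threshold $t$ by binary search. For $\omega\in B_r$, set
$$x(\omega)=\begin{cases}\hat x(r)&\text{if }u(r,t)\ge0,\\ \hat x(r)/(1+\epsilon)&\text{otherwise.}\end{cases}$$
Monotonicity of $u$ and the two sides of (2) give
$$A_t(x)\ge\sum_{r\in R}x(r)F(B_r,t)u(r,t)\ge\hat A_t(\hat x)\ge0.$$
So every type $s\ge t$ accepts $x$. By (2), it contributes at least $\sum_r\hat x(r)\hat F(r,s)/(1+\epsilon)$. The new messages sum to at most $1$ in each state, and one extra message takes the remainder. ∎

**Remark 3.4.** Blocks of small probability would not suffice, even for additive error and a product prior. Take two equally likely types and three states of probabilities $1-2\eta,\eta,\eta$, with $\eta$ small. Let $u(\cdot,1)=(-4\eta,0,1)$ and $u(\cdot,2)=(-4\eta,1,1)$. Pooling each rare state separately with mass $\frac14$ of the first state earns at least $\frac38$. A message sent with probability $\theta$ in both rare states earns at most $(\frac14+2\eta)\theta$. So any policy that treats the two rare states alike earns at most $\frac14+2\eta$.

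**Rounding the Types.** Now let $\rho(s)=\hat F(1,s)$. Apply Lemma 3.2 to $\rho$, obtaining a grid $S$ with blocks $C_t$. On $R\times S$, define
$$\tilde F(r,t):=\hat F(r,t)\,\rho(C_t)/\rho(t).$$
Affiliation gives $\tilde F(r,t)\le\hat F(r,C_t)$, so this is again an instance with the same $U$. Rescaling a column changes neither the messages that its type accepts nor $g_\sigma$. Hence $t\in S$ contributes $\rho(C_t)g_\sigma(t)$ under $\tilde F$, where $g_\sigma$ is computed in $\hat F$.

Rounding each cell separately could lose a block per cell. We avoid this by showing that an optimal plan is monotone across cells.

**Lemma 3.5.** *We have $\mathrm{PL}(\tilde F)\ge(1-\epsilon)\mathrm{PL}(\hat F)$. Replacing each $t\in S$ by $C_t$ turns any plan for $\tilde F$ into a plan for $\hat F$ of no smaller value.*

*Proof.* Take an optimal plan for $\hat F$, and let $g(s)=g_{\sigma_s}(s)$. By Lemma 2.4, $g$ is nondecreasing within each cell. Suppose a cell begins at $t>1$ and $g(t)<g(t-1)$. Moving $t$ into the preceding cell raises $g(t)$ to at least $g(t-1)$, again by Lemma 2.4. This contradicts optimality, so $g$ is nondecreasing on all of $[T]$.

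Restricting the plan to $S$ gives a plan for $\tilde F$ of value $\sum_s\rho(s)g(\lfloor s\rfloor)$. The first claim follows from Lemma 3.2. The second holds because $g_\sigma(s)\ge g_\sigma(t)$ for $s\in C_t$. ∎

From now on, $n=O(\epsilon^{-1}\log U)$ is an upper bound on $|R|$ and $|S|$.

**From Plans to Adaptive Queries.** Binary search finds the receiver's cell if each cell boundary is the threshold of some message. This can fail when adjacent types behave identically, so we move such boundaries first.

**Lemma 3.6.** *Consider a plan for $\hat F$ with at most $n$ cells and at most $n+1$ messages per policy. One can compute a plan of no smaller value with the same size bounds, and a querying policy that identifies the receiver's cell in it with at most $K$ queries. This takes time $\tilde O(n^3)$ and $\tilde O(n^2)$ lookups.*

*Proof.* Let $\bar r=\max R$. Divide the types into classes:

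- the *low* class, where $u(1,s)<0$ and $u(\bar r,s)\le0$;
- the *high* class, where $u(1,s)\ge0$;
- the remaining types, grouped into classes of twins in $\hat F$.

The low class is an initial segment and the high class is a final segment. Twin classes are intervals too. To see this, let $s<s'<s''$ with $s,s''$ twins. The utility of $s'$ is squeezed between equal columns. The constant $\hat F(\cdot,s'')/\hat F(\cdot,s)$ is the product of the positive nondecreasing functions $\hat F(\cdot,s'')/\hat F(\cdot,s')$ and $\hat F(\cdot,s')/\hat F(\cdot,s)$, so both are constant.

Whenever a class meets several cells, assign all of it to one of them, as follows.

- *High class.* These types accept every message, so any of the cells will do.
- *Twin class.* Each $g_\sigma$ is constant on the class. Choose the cell whose policy has the largest such constant.
- *Low class.* The first cell lies inside this class. Extend it to the whole class and give it full disclosure. A low type accepts only messages supported on states where her utility is zero, so full disclosure is optimal for each of them.

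Cells remain intervals, their number does not grow, and no contribution decreases.

Now suppose a cell begins at $t>1$. Then $t$ is the first type of its class and is not low. If $t$ is high, the message that reveals state $1$ has threshold $t$. Otherwise $u(1,t)<0<u(\bar r,t)$. Let $x(r)=\alpha$ where $u(r,t)<0$ and $x(r)=1-\alpha$ elsewhere, with $\alpha\in(0,1)$ chosen so that $\hat A_t(x)=0$. Since $t-1$ is not a twin of $t$, Lemma 2.3 shows that $x$ has threshold $t$. Binary search over these at most $2^K-1$ messages uses at most $K$ queries.

Fewer than $n$ classes meet several cells. Each is located by binary search from a cell boundary, with $O(n\log T)$ lookups. The comparisons need at most $2n$ evaluations of some $g_\sigma$, each using one column and $O(n^2)$ time. ∎

**Evaluating All Intervals.** We now work in $\tilde F$, with types relabelled $1,\dots,|S|$. Set $\xi=\epsilon/(100U^2)$. A successful call to Proposition 3.1(b) returns a number in $[V[i,j]-\xi,\,V[i,j]]$.

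**Lemma 3.7.** *Every nonzero $V[i,j]$ is at least $1/U$. Using $O(n\epsilon^{-1/2}\log n\log U)$ successful calls and $\tilde O(n^2)$ further time, one can compute estimates satisfying*
$$(1-\epsilon)V[i,j]\le V'[i,j]\le(1+\epsilon)V[i,j]\qquad\text{for all }i\le j.$$

*Proof.* Types with negative utility in every state form an initial segment and contribute nothing, so they can be deleted from any interval. Fix a left endpoint $i$ outside this segment. Put
$$V_j=V[i,j],\qquad V_{i-1}=0,\qquad z_j=\sum_{s=i}^j\rho(s),\qquad d_j=\frac{V_j-V_{j-1}}{\rho(j)},$$
where $\rho$ now denotes the first row of $\tilde F$.

*Convexity.* Let $\sigma$ be optimal for $[i,j]$. Using $\sigma$ on $[i,j-1]$ and on $[i,j+1]$ gives
$$d_j\le g_\sigma(j)\le g_\sigma(j+1)\le d_{j+1}.$$
Thus $V_j$ is a convex function of $z_j$.

Full disclosure shows that $V_i\ge1/U$. It follows that $V_j\in[1/U,1]$, $d_j\in[1/U,U]$ and $V_j-V_{j-1}\ge U^{-2}$. The potential $\Phi_j:=\ln(V_jd_j)$ is therefore nondecreasing, with total increase at most $3\ln U$. Two calls determine $V_j$ and $d_j$ to relative error $\epsilon/100$. They thus determine $\Phi_j$ to within $\gamma/4$, where $\gamma:=\sqrt\epsilon\le\frac12$.

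*Bisection.* Start with $[a,b]=[i,|S|]$, and estimate $\Phi_a$ and $\Phi_b$. Stop if $b\le a+1$ or if the estimated increase is at most $\gamma$. Otherwise recurse on $[a,c]$ and $[c,b]$, where $c$ is a middle index.

An interval that is split has $\Phi_b-\Phi_a>\gamma/2$. So at most $6\gamma^{-1}\ln U$ intervals are split at each of the $O(\log n)$ levels. Summing over $i$ gives the stated number of calls.

*Interpolation.* Let $a<j<b$, where $[a,b]$ was not split. Put $\alpha=\ln(d_b/d_a)$ and $\beta=\ln(V_b/V_a)$. These are nonnegative, and $\alpha+\beta\le\frac32\gamma\le\frac34$. The chord through $(z_a,V_a)$ and $(z_b,V_b)$ has slope $\bar d\in[d_a,d_b]$. Let $L_j$ be its height at $z_j$. Convexity gives $V_a+d_a(z_j-z_a)\le V_j\le L_j$. Hence
$$\begin{aligned}0\le L_j-V_j&\le(\bar d-d_a)(z_b-z_a)=\Big(1-\frac{d_a}{\bar d}\Big)(V_b-V_a)\\&\le\alpha\,(e^\beta-1)\,V_a\le\tfrac32\alpha\beta\,V_a\le\tfrac{27}{32}\,\epsilon\,V_j.\end{aligned}$$
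Here we used $e^\beta-1\le\frac32\beta$ for $0\le\beta\le\frac34$, and $\alpha\beta\le(\frac34\gamma)^2$.

Let $V'[i,j]$ be the height at $z_j$ of the chord through the *estimated* endpoint values. It lies in $[(1-\epsilon/100)L_j,\,L_j]$, which proves the bound. At the endpoints we use the estimates themselves. ∎

**Putting It All Together.** The full procedure is as follows.

> **Algorithm 1.** Input: $F$, $u$, budget $K$, accuracy $\epsilon$.
>
> 1. Compute the grids $R$ and $S$ and the table $\tilde F$.
> 2. Compute the estimates $V'[i,j]$ of Lemma 3.7.
> 3. Let $m=\min\{2^K,|S|\}$. Set $M[0,k]=0$ for $k\ge0$, and $M[j,0]=-\infty$ for $j\ge1$. For $1\le j\le|S|$ and $1\le k\le m$, compute $M[j,k]=\max_{1\le i\le j}\{M[i-1,k-1]+V'[i,j]\}$.
> 4. Take a partition attaining $M[|S|,m]$. Compute a policy for each cell by Proposition 3.1(b).
> 5. Extend this plan to $\hat F$ by Lemma 3.5, apply Lemma 3.6, and translate the queries by Lemma 3.3(b). This is the querying policy.
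> 6. Once the queries have identified a cell, translate its policy by Lemma 3.3(c). This is the messaging policy.

**Theorem 3.8.** *Suppose Assumptions 2.1 and 2.2 hold. For every $K\ge0$ and $0<\epsilon<1$, a randomized algorithm computes a querying policy in time $O(W+T)+\tilde O(\epsilon^{-3.5})$ and, given the oracle's answers, a messaging policy in time $\tilde O(\epsilon^{-2})$. The sender's expected utility is at least $(1-\epsilon)\mathrm{OPT}$, both with probability at least $1-\epsilon$ and in expectation over the algorithm's coins.*

*The algorithm reads $O(W+T)+\tilde O(\epsilon^{-2})$ input entries. When $K=0$, this also bounds its total running time.*

*Proof.* We analyze Algorithm 1 with accuracy $\epsilon\le1/7$ and rescale at the end. Suppose first that all calls to Proposition 3.1(b) succeed. Lemmas 3.3(a) and 3.5 give $\mathrm{PL}(\tilde F)\ge(1-\epsilon)^2\,\mathrm{OPT}$. The remaining steps retain the following fractions of the value.

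- Step 3 retains $(1-\epsilon)/(1+\epsilon)$, by Lemma 3.7.
- Step 4 retains $1-\epsilon$, since nonzero cell values are at least $1/U\ge\xi/\epsilon$.
- Step 5 loses nothing.
- Step 6 retains $1/(1+\epsilon)$.

The utility is therefore at least $(1-\epsilon)^6\,\mathrm{OPT}$.

If answers are cached, there are at most $2|S|^2\le2U^2$ calls. All of them succeed with probability at least $1-\epsilon$. We abort any run that exceeds the stated bounds or meets an undefined operation, and output trivial policies. The utility averaged over the coins is then at least $(1-7\epsilon)\mathrm{OPT}$. Running with accuracy $\epsilon/7$ gives both guarantees.

Step 1 takes time $O(W+T+n^2)$. Step 2 makes $\tilde O(n\epsilon^{-1/2})$ calls of cost $\tilde O(n^2)$ each, for a total of $\tilde O(\epsilon^{-3.5})$. Steps 3–5 take time $\tilde O(n^3)$, and Step 6 takes time $\tilde O(n^2)$.

The grids need two columns and one row of $F$. The subtable and Steps 5 and 6 need $\tilde O(n^2)$ further entries. When $K=0$ there is one cell and no query, so we skip Steps 2 and 3 and Lemma 3.6, and solve a single linear program. ∎

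## 4 Lower Bounds

Both results in this section hold for additive error and already for $K=0$.

### 4.1 Reading the Input

**Theorem 4.1.** *For each $n\ge16$ there is a family of instances satisfying Assumptions 2.1 and 2.2, with a common product prior and with $W=n+1$, $T=4n$, $U=8n^2$ and $K=0$, that has the following property. Any randomized algorithm that reads at most $n^2/32$ entries and then outputs a messaging policy has expected utility at most $\mathrm{OPT}-1/(16n)$ on some instance in the family. Hence additive error $\epsilon$ requires $\Omega(\epsilon^{-2})$ lookups, even when $W,T=O(1/\epsilon)$.*

*Proof.* Types are uniform, so $c_t:=\Pr[s\ge t]=(T-t+1)/T$. The state has distribution $\mu$, with $\mu(W)=\frac12$ and $\mu(\omega)=\frac1{2n}$ for $\omega\le n$. Let $v(W)=1$, and $v(\omega)=\omega/T$ for $\omega\le n$.

For each $\omega\le n$, draw a hidden type $\tau(\omega)$ independently and uniformly from $\{2n+1,\dots,3n\}$. Set
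$$u(\omega,t)=v(\omega)-c_t+\tfrac1T\mathbf 1\{\omega\le n,\ t=\tau(\omega)\}.$$
Both $v$ and $-c$ rise by at least $1/T$ per step, so $u$ is monotone. For every message $x$ and type $t$,
$$c_t\sum_\omega\mu(\omega)x(\omega)=\sum_\omega\mu(\omega)x(\omega)v(\omega)+\frac1{2nT}\sum_{\omega\le n:\,\tau(\omega)=t}x(\omega)-T\,A_t(x).\tag{3}$$
The left side is the sender's utility from $x$ when exactly the types $s\ge t$ accept it.

*The optimum.* For $\omega\le n$ we have $u(\omega,\tau(\omega))\in[-\frac12,0]$ and $u(W,\tau(\omega))\ge\frac12$. So some message supported on $\{\omega,W\}$, with $x(\omega)=1$ and $x(W)\le1/n$, makes type $\tau(\omega)$ indifferent. Use these $n$ messages, and reveal state $W$ with the remaining probability, which makes type $1$ indifferent. Summing (3) gives $\mathrm{OPT}\ge\mathbb E[v]+\frac1{2T}$.

*The algorithm.* For a message $x\ne0$, let $t_0(x)$ be the least $t$ such that $c_t$ is at most the posterior mean of $v$. It exists because $c_T=1/T$, and it does not depend on $\tau$. The hidden term lies in $[0,1/T]$, so the threshold of $x$ is $t_0(x)-1$ or $t_0(x)$.

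Let $p_\omega$ be the probability that $\tau(\omega)\in\{t_0(x)-1,t_0(x)\}$, where $x$ is the message that the output policy sends in state $\omega$. Summing (3) at the thresholds bounds the algorithm's expected utility by
$$\mathbb E[v]+\frac1{2T}\cdot\frac1n\sum_{\omega\le n}p_\omega .$$

Regard the lookups in row $\omega$ of $u$, followed by $t_0(x)-1$ and $t_0(x)$, as guesses for $\tau(\omega)$. Condition on all coins and on the other rows. The sequence of guesses is then fixed until one is correct. So the first $k$ guesses contain $\tau(\omega)$ with probability at most $k/n$. At most $n/4$ rows receive more than $n/8$ lookups. Therefore
$$\frac1n\sum_{\omega\le n}p_\omega\le\frac14+\frac{n/8+2}{n}\le\frac12 .$$
The expected loss is at least $\frac1{4T}=\frac1{16n}$, and some fixed $\tau$ gives at least this loss. ∎

### 4.2 Increasing Differences Without Affiliation

**Theorem 4.2.** *Unless P = NP, no deterministic algorithm running in time polynomial in the input length and $1/\epsilon$ attains utility $\mathrm{OPT}-\epsilon$ on all instances satisfying Assumption 2.1 and (ID). This holds even if $K=0$, the prior is positive, and $u$ does not depend on the type.*

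*Proof.* We reduce from deciding whether a graph on $[n]$ has an independent set of size $k\in[n]$. Let $N=n+1$. The states are $0,1,\dots,N$ and the types are $1,\dots,N$. Up to scaling, utilities are $u(0)=-2$, $u(b)=-1$ for $b\in[n]$, and $u(N)=1/N$.

For $v,b\in[n]$, let $E_v(b)=\frac1k-\mathbf 1\{b=v\}+\mathbf 1\{b\sim v\}$, where $\sim$ denotes adjacency. Let $E_s(\omega)=0$ if $s=N$ or $\omega=N$. With $\delta=1/(8N^2)$ and $\kappa=1/(2N^3)$, set
$$\Pr[\omega\mid s]=\kappa s\omega\,\big(1+\delta E_s(\omega)\big)\qquad\text{for }\omega\ge1.$$
Since $|E_s(\omega)|\le2$, these numbers are positive and sum to less than $1$. State $0$ takes the rest.

For $\omega\ge1$, the difference $\Pr[\omega\mid s+1]-\Pr[\omega\mid s]$ is within $4\kappa\delta N^2=\kappa/2$ of $\kappa\omega$. It is thus positive and nondecreasing on $\omega\ge1$, and negative at $\omega=0$. So (ID) holds.

Define $\gamma$ by $1/(1-\gamma)=1+\delta/k$, and let $\eta=\gamma/(2n(N+1))$. Let $\theta_N=1$, and $\theta_v=\eta$ for $v\in[n]$. Type $s$ has probability $C\theta_s/s$, where $C\ge1$ is the normalizing constant. We measure the sender's utility in units of $C\kappa$.

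For a message $x$, write
$$y=x(N),\qquad z_b=b\,x(b),\qquad Z_s=\sum_{b\in[n]}z_b\big(1+\delta E_s(b)\big),\qquad\zeta_s=\frac{x(0)\Pr[0\mid s]}{\kappa s}.$$
Type $s$ accepts if and only if $Z_s+2\zeta_s\le y$. In that case she contributes
$$\theta_s(Ny+Z_s+\zeta_s)\le\theta_s\Big(Ny+\frac{y+Z_s}2\Big)\le\theta_s(N+1)y.\tag{4}$$
For $v\in[n]$ we also have
$$Z_v=(1+\delta/k)Z_N-\delta\Big(z_v-\sum_{b\sim v}z_b\Big).\tag{5}$$

**Part 1.** Suppose $I$ is an independent set of size $k$. Take the message with $y=1$, with $z_v=1/k$ for $v\in I$, and with all other entries zero. By (5), $Z_s=1$ for $s\in I\cup\{N\}$. These types accept, so $\mathrm{OPT}\ge(N+1)(1+k\eta)$.

**Part 2.** Suppose there is no such set. We claim that every message earns at most $(N+1)(1+(k-1)\eta)\,y$.

If $Z_N\le(1-\gamma)y$, then by (4) type $N$ contributes at most $(N+1-\gamma/2)y$. The other types together contribute at most $n\eta(N+1)y=\gamma y/2$, and the claim follows.

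Otherwise, each accepting $v\in[n]$ has $Z_v\le y<(1+\delta/k)Z_N$. By (5), $z_v>\sum_{b\sim v}z_b$. Two adjacent vertices cannot both satisfy this, so at most $k-1$ types in $[n]$ accept. The claim again follows from (4).

The values of $y$ sum to $1$ over a policy, so $\mathrm{OPT}\le(N+1)(1+(k-1)\eta)$.

In the original units, the two bounds differ by at least $\kappa\eta=1/\mathrm{poly}(n)$. Running the assumed algorithm with $\epsilon=\kappa\eta/2$ and evaluating its output exactly therefore decides the instance. ∎

## 5 Conclusions and Future Research

For affiliated priors, a reweighted subtable of side $\tilde O(1/\epsilon)$ preserves the value of persuasion with simulation queries up to a factor $1-\epsilon$. This yields the optimal exponent $2$ for messaging and for input access, and exponent $3.5$ for querying.

The main open question is the true exponent for querying. Our algorithm exploits convexity in a cell's upper endpoint but still tries every lower endpoint, and it solves closely related linear programs independently. It would also be useful to remove the dependence of the grids on $\log U$, which might extend the result to priors without full support and to continuous priors. Finally, Theorem 4.2 leaves open whether (ID) permits a polynomial-time algorithm for each fixed $\epsilon$.

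## A Technical Appendix

We use the following special case of a known result.

**Theorem A.1** (Jiang et al., 2025, Theorem 1.2). *Let $\mathbf A\in\mathbb R^{p\times q}$ have at most two nonzero entries per row, and suppose the program $\min\{c^\top x:\mathbf A^\top x=b,\ x\in[0,1]^p\}$ is feasible. Let $\Lambda\ge1$ bound $\|b\|_\infty$, $\|c\|_\infty$, and the absolute values of the nonzero entries of $\mathbf A$ and of their reciprocals. For any $\delta>0$, a randomized algorithm runs in time $(p+q^{1.5})\operatorname{polylog}(pq\Lambda/\delta)$ and, with high probability, returns $x\in[0,1]^p$ such that $\|\mathbf A^\top x-b\|_\infty\le\delta$ and $c^\top x$ exceeds the optimum by at most $\delta$.*

*Proof of Proposition 3.1(b).* Add a slack variable to each of the at most $2n$ constraints of (1). Since $A_t(x_t)\le1$, all variables may be restricted to $[0,1]$. There are $O(n^2)$ variables, and $x_t(\omega)$ appears only in the constraints for $t$ and for $\omega$. Nonzero constraint coefficients have magnitude in $[U^{-2},1]$, and objective coefficients lie in $[0,1]$. Setting all $x_t=0$ is feasible. So Theorem A.1 applies with $\Lambda=U^2$.

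Set $\delta=\xi/(2+nU^2)$. Run the solver $O(\log(2/\xi))$ times, and keep the best output that meets the constraint tolerance. With probability at least $1-\xi$, it has objective at least $V[i,j]-\delta$ and satisfies
$$\sum_tx_t(\omega)\le1+\delta\quad\forall\omega,\qquad A_t(x_t)\ge-\delta\quad\forall t.$$

Divide all $x_t$ by $1+\delta$. This restores the state constraints and leaves objective at least $V[i,j]-2\delta$, because $V[i,j]\le1$.

Next, for each $t$ with $A_t(x_t)<0$, lower the coordinates $x_t(\omega)$ with $u(\omega,t)<0$ until $A_t(x_t)=0$. This is possible because setting all of them to zero gives $A_t(x_t)\ge0$. Each unit removed raises $A_t(x_t)$ by at least $U^{-2}$ and lowers the objective by at most $1$. Each $t$ therefore costs at most $\delta U^2$.

The result is exactly feasible, and its objective is at least $V[i,j]-(2+nU^2)\delta=V[i,j]-\xi$. The repair takes time $O(n^2)$. ∎
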